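# Loss Asymptotics for High-Dimensional Precision Matrices by Sample Replacement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Rubio and Palomar gave asymptotic equivalents and estimators for the quadratic and Stein losses of a weighted, linearly shrunk sample covariance matrix and of its inverse, with the dimension $M$ proportional to the sample size $N$. We give a short proof of the equivalents under their assumptions (i.i.d. entries with enough moments, bounded covariance and weights), for shrinkage bounded away from zero and infinity. Each sample is exchanged for a deterministic multiple of the covariance matrix, and the inequalities of Burkholder and Gronwall control the error. Their theorem on estimators is false in its printed generality, as we show by examples. We prove it with one formula corrected, with $M\le N$ for the Stein loss of the precision matrix, and with $\limsup M/N<1$ and a bounded precision matrix for the two estimators that invert the sample covariance. The only random matrix theorem quoted is a bound of Tao and Vu, needed for one estimator when $M/N$ approaches one.**

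***Index Terms*—Deterministic equivalents, martingales, precision matrix, shrinkage, Stein's loss.**

## I. Introduction

A shrinkage estimator of a precision matrix is usually tuned by minimizing a loss. That loss is random and depends on the unknown covariance matrix. Zhang, Rubio and Palomar [1] address both obstacles for four losses: their Theorem 1 replaces each loss by a deterministic quantity, and their Theorem 3 estimates that quantity from the data. This paper proves these results directly.

### A. Literature Review

The proofs in [1] assemble results from other papers. The resolvent limits come from Rubio and Mestre [2] and Rubio *et al.* [3], and the log-determinant limit from Hachem *et al.* [4]. They also use inverse moment formulas and a logarithmic integral against the Marchenko–Pastur density.

The standard route to these inputs has four stages [4], [5]. One derives an approximate fixed-point equation, controls its random errors, and shows that approximate solutions are close to the exact one. The log-determinant then requires an integration over the spectral parameter. Yaskov [6] gave a very short version of the first three stages for identity covariance and equal weights. Stark and Dörnemann [7] showed that an averaging lemma in [2] fails in its stated generality, and reproved the resolvent limit for real data and equal weights.

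Adding samples one at a time goes back to Marchenko and Pastur [8], and exchanging summands in turn is Lindeberg's device. The work closest to ours is that of Cheng and Montanari [9, Sec. 7], to whom the interpolation idea used here is due. They add equally weighted samples while lowering a multiple of the covariance matrix, which makes resolvent traces approximate martingales. They aim at finer, dimension-free bounds. Their multiples solve implicit, data-dependent equations, so the path itself must be constructed and controlled.

Two auxiliary arguments are also adapted from earlier work. Lemma 7 is a weak form of the Bai–Yin theorem [10], proved by the barrier method of [11]–[13]. Its one-step inequality appears in [15, (3.4)], and we replace the regularity shifts of [14], [15] by a penalized maximum. Lemma 9 writes a determinant as a product of distances, as in [16].

### B. Methodology and Contributions

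We fix the whole interpolation in advance, using the exact solution of the fixed-point equation. Both endpoints are then exact, and the errors satisfy a linear recursion (Lemma 5). This has three consequences.

- No approximate fixed-point equation arises, so no stability argument is needed.
- The fluctuations are already martingale differences, so no averaging lemma or separate concentration step is needed.
- The same telescoping gives the log-determinant without integration, and the same recursion gives the consistency of the estimated fixed point.

The proof of Theorem 1 is complete in Appendices A and B and quotes no random matrix theorem. It also avoids the bound on the normalized trace of the precision matrix that [1, App. B] uses implicitly. As in [1], we do not try to minimize the number of moments.

### C. Organization of the Paper

Section II defines the losses, and Section III states the results with the numbering of [1]. Section IV shows why Theorem 3 needs restrictions, and Section V concludes. The appendices contain the proofs.

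### Notation

For an $M\times M$ matrix, $\langle A\rangle=M^{-1}\operatorname{tr}A$, so that $\langle\log A\rangle=M^{-1}\log\det A$. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm tr}$. We write $a\asymp b$ if $a-b\to0$ almost surely. Dependence on $M$ is suppressed, and constants $C$ do not depend on $M$.

## II. Precision Matrix Losses: Problem Formulation

Let $X=[x_1,\dots,x_N]$ be an $M\times N$ random matrix. The observations are $R^{1/2}x_k$, with $R$ positive definite. Put
$$z_k=N^{-1/2}R^{1/2}x_k,\qquad W=\frac1NXX^H,\qquad S=R^{1/2}WR^{1/2}.$$
Given nonnegative weights $T=\operatorname{diag}(t_1,\dots,t_N)\ne0$ and a shrinkage coefficient $\rho$, the estimators of $R$ and $R^{-1}$ are
$$\hat R=\rho I+\sum_{k=1}^Nt_kz_kz_k^H,\qquad Q=\hat R^{-1}.\tag{1}$$
Their quadratic and Stein losses are
$$\mathcal L_{Q,R^{-1}}=\langle(R^{-1}-Q)^2\rangle,\qquad \mathcal L_{S,R^{-1}}=\langle RQ\rangle-\langle\log R\rangle+\langle\log\hat R\rangle-1,\tag{2}$$
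$$\mathcal L_{Q,R}=\langle(R-\hat R)^2\rangle,\qquad \mathcal L_{S,R}=\langle R^{-1}\hat R\rangle+\langle\log R\rangle-\langle\log\hat R\rangle-1.\tag{3}$$

## III. Asymptotic Equivalents and Consistent Estimators

### A. Assumptions and Definitions

Let $M,N\to\infty$ with $c=M/N$ in a compact subset of $(0,\infty)$. The parameters $R,T,\rho$ are deterministic.

**(A1)** The entries of $X$ are i.i.d. copies of a complex variable with mean zero, variance one and a finite moment of sufficiently high order.

**(A2)** The norms $\|R\|$ and $\|T\|$ are bounded.

**(A3)** The coefficient $\rho$ stays in a compact subset of $(0,\infty)$.

The first two assumptions are those of [1]. The third includes every fixed $\rho>0$, the setting of the convergence lemmas used there.

Let $g(x)=N^{-1}\sum_kt_k/(1+xt_k)$, and define $\delta>0$, $\tilde\delta$ and $P$ by
$$\tilde\delta=g(\delta),\qquad P=(\tilde\delta R+\rho I)^{-1},\qquad \delta=c\langle RP\rangle.\tag{4}$$
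The last equation is equivalent to
$$\delta g(\delta)=c\,(1-\rho\langle P\rangle).\tag{5}$$
As a function of $\delta$, the left side increases strictly from zero, and the right side decreases from a positive value to zero. Hence there is exactly one solution. Set
$$a_k=\frac{t_k}{1+\delta t_k},\qquad \gamma=c\langle R^2P^2\rangle,\qquad \tilde\gamma=\frac1N\sum_ka_k^2,\qquad v=\frac{c\tilde\gamma\langle RP^2\rangle^2}{1-\gamma\tilde\gamma},$$
$$\eta=-\langle\log P\rangle+\frac1M\sum_k\big[\log(1+\delta t_k)-\delta a_k\big].$$
The proof of Lemma 6 shows that $\gamma\tilde\gamma<1$. Finally, let
$$\tau=\frac1N\sum_kt_k,\qquad \tau_2=\frac1N\sum_kt_k^2,\qquad \beta=c\langle R\rangle^2,\qquad \hat\beta=\frac1M\sum_k\|z_k\|^4.$$

### B. Asymptotic Equivalents of the Losses

**Theorem 1:** Under (A1)–(A3), each loss in (2)–(3) satisfies $\mathcal L\asymp\bar{\mathcal L}$, where
$$\bar{\mathcal L}_{Q,R^{-1}}=\langle(R^{-1}-P)^2\rangle+v,\tag{6}$$
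$$\bar{\mathcal L}_{S,R^{-1}}=\langle RP\rangle-\langle\log R\rangle+\eta-1,\tag{7}$$
$$\bar{\mathcal L}_{Q,R}=\big\langle((\tau-1)R+\rho I)^2\big\rangle+\beta\tau_2,\tag{8}$$
$$\bar{\mathcal L}_{S,R}=\tau+\rho\langle R^{-1}\rangle+\langle\log R\rangle-\eta-1.\tag{9}$$

*Proof:* The argument is in Appendix B. ∎

These are the quantities (15)–(18) of [1]. At $\rho=0$ the matrix $\hat R$ can be singular. If $\limsup c<1$ and $\|R^{-1}\|,\|T^{-1}\|$ are bounded, Lemma 8 extends the theorem to all bounded $\rho\ge0$.

### C. Consistent Estimators of the Losses

**Proposition 2:** Under (A1)–(A3), the equation
$$\hat\delta g(\hat\delta)=c\,(1-\rho\langle Q\rangle)\tag{10}$$
has a unique solution $\hat\delta\ge0$. It satisfies $\hat\delta\asymp\delta$ and $g(\hat\delta)\asymp\tilde\delta$.

*Proof:* The argument is in Appendix B. ∎

For $0<c\le1$, let $K=K(c)=(1-c^{-1})\log(1-c)-1$, with $K(1)=-1$.

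**Theorem 3:** Define
$$\hat{\mathcal L}_{Q,R^{-1}}=\langle Q^2\rangle+\frac2\rho\Big(g(\hat\delta)\langle Q\rangle-(1-c)\langle S^{-1}\rangle\Big)+(1-c)^2\langle S^{-2}\rangle-c(1-c)\langle S^{-1}\rangle^2,\tag{11}$$
$$\hat{\mathcal L}_{S,R^{-1}}=\hat\delta/c+\langle\log\hat R\rangle-\langle\log S\rangle+K-1,\tag{12}$$
$$\hat{\mathcal L}_{Q,R}=\big\langle((\tau-1)S+\rho I)^2\big\rangle+\hat\beta\big(\tau_2-(\tau-1)^2\big),\tag{13}$$
$$\hat{\mathcal L}_{S,R}=\tau+(1-c)\rho\langle S^{-1}\rangle-\langle\log\hat R\rangle+\langle\log S\rangle-K-1.\tag{14}$$
Under (A1)–(A3), $\hat{\mathcal L}\asymp\bar{\mathcal L}$ holds

- (a) for (13), with no further condition;
- (b) for (12), if $M\le N$;
- (c) for (11) and (14), if $\limsup c<1$ and $\|R^{-1}\|$ is bounded.

*Proof:* The argument is in Appendix C. ∎

Formulas (11), (12) and (14) are (23), (24) and (26) of [1], with the plug-in and correction terms added together. Formula (13) is the estimator derived in [1, App. C]. It agrees with the printed formula (25) of [1] when the weights are equal.

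## IV. Scope of the Consistency Result

Theorem 3 of [1] is printed without the conditions in (b) and (c), and with a different version of (13). The following examples, all with Gaussian entries, show that the printed statement is false.

*1) Unequal weights.* The printed estimator has $\langle(\hat R-S)^2\rangle$ as the first term of (13). Lemma 4, with $u_k=t_k-1$ and $A=\rho I$, shows that it is then equivalent to $\bar{\mathcal L}_{Q,R}+\beta(\tau_2-\tau^2)$. It is therefore consistent exactly when $\beta(\tau_2-\tau^2)\to0$.

*2) Stein's loss for $c>1$.* Here [1] computes $\langle\log S\rangle$ from the $N$ nonzero eigenvalues and takes $K=c^{-1}(\log c+K(1/c))$. Doubling $R$ and $\rho$ leaves (7) and $\hat\delta$ unchanged, but adds $(1-1/c)\log2$ to (12). For fixed $c>1$, no constant $K$ can make (12) consistent for every $R$.

By (23) below, the error is still equivalent to $\langle\log R\rangle-\langle\log S\rangle+K$, which does not depend on $(T,\rho)$. The nonzero eigenvalues of $S$ have product $c^N\det(X^HX/M)\det(U^HRU)$, where the columns of $U$ are an orthonormal basis of the range of $X$. Lemma 9 applied to $X^H$, together with Cauchy interlacing, bounds the absolute error by $(1-1/c)\|\log R\|+o(1)$. Thus consistency survives if $R=I$, or if $c\to1$ with $\|R^{-1}\|$ bounded.

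*3) Estimators containing $S^{-1}$.* These are undefined for $c>1$. For $c=1$, $R=I$, $T=I$ and $\rho=1$, Proposition 2 and Lemmas 5, 6 and 9 show that the errors of (11) and (14) tend to $1$ and $-1$.

*4) Unbounded precision matrix.* Take $c=1/2$, $T=I$, $\rho=1$ and $R=\operatorname{diag}(\varepsilon,1,\dots,1)$, and put $\omega=(W^{-1})_{11}$. As $\varepsilon\to0$ with $M$ fixed, the errors of (11) and (14) have leading terms
$$\frac{(1-1/M)\omega^2/4-1}{M\varepsilon^2}\qquad\text{and}\qquad\frac{\omega/2-1}{M\varepsilon}.$$
Both numerators are almost surely nonzero. Hence both estimators fail when $\varepsilon=\varepsilon_M$ decreases fast enough. Some control of $R^{-1}$ is necessary, although we do not claim that (c) gives the weakest condition.

## V. Conclusions

Exchanging the $k$th weighted sample for $a_kR/N$ approximately preserves resolvent traces and changes the log-determinant by an explicit amount. Together with an expansion of a square, this gives the four equivalents of [1] under (A1)–(A3). The estimators follow under the conditions of Theorem 3, none of which can simply be omitted.

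## Appendix A: Stochastic Convergence Results

Write $\xi=\mathcal O(\varepsilon)$ if $\|\xi\|_{L^p}\le C_p\varepsilon$ for each fixed $p\ge2$, uniformly in $M$ and the sample indices, provided the entries have a finite moment whose order depends only on $p$. By Hölder's inequality, such bounds can be multiplied. We use three standard facts.

**(F1)** Martingale differences satisfy $\|\sum_k\xi_k\|_{L^p}^2\le C_p\sum_k\|\xi_k\|_{L^p}^2$. This is Burkholder's inequality [18] followed by Minkowski's.

**(F2)** If $x$ has entries as in (A1) and is independent of $B$, then $x^HBx-\operatorname{tr}B$ has conditional mean zero, and its $L^p$ norm is at most $C_p\big\|\|B\|_F\big\|_{L^p}$. To see this, condition on $B$. Apply (F1) once to the diagonal sum, and twice to $\sum_i\bar x_i\sum_{j<i}B_{ij}x_j$ and to its upper triangular counterpart.

**(F3)** The largest modulus among $N$ variables of size $\mathcal O(N^{-1/4})$ tends to zero almost surely. Indeed, Markov's inequality with $p=10$ gives the summable bound $CN^{-3/2}$ for exceeding any fixed level.

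Since (F3) uses only $p=10$, finitely many moments suffice throughout.

**Lemma 4:** Assume (A1)–(A2). Let $u_1,\dots,u_N$ be bounded deterministic reals with mean $\bar u$, and let $A$ be a deterministic Hermitian matrix of bounded norm. Then $\hat\beta\asymp\beta$ and
$$\Big\langle\Big(A+\sum_ku_kz_kz_k^H\Big)^2\Big\rangle=\langle(A+\bar uR)^2\rangle+\frac\beta N\sum_ku_k^2+\mathcal O(N^{-1/2}).$$

*Proof:* By (F2), $\|z_k\|^4=c\beta+\mathcal O(N^{-1/2})$, which gives $\hat\beta\asymp\beta$. The same estimate holds for $\operatorname{tr}D_k^2$, where $D_k=z_kz_k^H-R/N$. Put $E_k=A+\bar uR+\sum_{i\le k}u_iD_i$. Then
$$\operatorname{tr}E_k^2-\operatorname{tr}E_{k-1}^2=2u_k\operatorname{tr}(E_{k-1}D_k)+u_k^2\operatorname{tr}D_k^2.$$
The triangle inequality gives $\|E_k\|_F=\mathcal O(N)$. By (F2), the first terms on the right are martingale differences of size $\mathcal O(1)$, so their sum is $\mathcal O(N^{1/2})$. Sum over $k$ and divide by $M$. ∎

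The next lemma is the central step.

**Lemma 5:** Under (A1)–(A3), for $i\le N$ and $j\in\{-1,0,1\}$,
$$q_i^\circ:=z_i^H(\hat R-t_iz_iz_i^H)^{-1}z_i=\delta+\mathcal O(N^{-1/2}),\tag{15}$$
$$\langle R^jQ\rangle=\langle R^jP\rangle+\mathcal O(N^{-1/2}),\tag{16}$$
$$\langle\log\hat R\rangle=\eta+\mathcal O(N^{-1/2}).\tag{17}$$

*Proof:* Join $H_0=P^{-1}$ to $H_N=\hat R$ through
$$H_k=\rho I+\sum_{i\le k}t_iz_iz_i^H+\frac1N\sum_{i>k}a_iR.$$
The part common to two consecutive matrices is
$$G_k^{-1}:=H_k-t_kz_kz_k^H=H_{k-1}-a_kR/N\succeq\rho I,$$
and it depends only on $x_1,\dots,x_{k-1}$. Put $F_k=R^{1/2}G_kR^{1/2}$, so that $\|F_k\|\le C$. By (F2),
$$q_k:=z_k^HG_kz_k=N^{-1}\operatorname{tr}F_k+\mathcal O(N^{-1/2}).\tag{18}$$

*1) The telescoping identity.* The Sherman–Morrison and resolvent formulas give
$$H_k^{-1}=G_k-\frac{t_kG_kz_kz_k^HG_k}{1+t_kq_k},\qquad H_{k-1}^{-1}=G_k-\frac{a_k}NG_kRG_k+\frac{a_k^2}{N^2}G_kRH_{k-1}^{-1}RG_k.$$
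Let $\Theta$ be deterministic, and suppose that $B_k=R^{1/2}G_k\Theta G_kR^{1/2}$ satisfies $\|B_k\|_{\rm tr}=\mathcal O(1)$. Subtracting the two formulas gives
$$\operatorname{tr}\Theta(H_k^{-1}-H_{k-1}^{-1})=\frac1N\Big(a_k-\frac{t_k}{1+t_kq_k}\Big)x_k^HB_kx_k-\frac{a_k}N\big(x_k^HB_kx_k-\operatorname{tr}B_k\big)+\mathcal O(N^{-2}).$$
The second term is a martingale difference of size $\mathcal O(N^{-1})$. By (F1) and the definition of $a_k$, for every $n\le N$,
$$\operatorname{tr}\Theta(H_n^{-1}-P)=\frac1N\sum_{k\le n}a_k(q_k-\delta)\,\frac{t_kx_k^HB_kx_k}{1+t_kq_k}+\mathcal O(N^{-1/2}).\tag{19}$$

*2) The recursion.* Take $\Theta=R/N$, so that $\operatorname{tr}\Theta P=\delta$ and $B_k=F_k^2/N$. Since $0\le x_k^HB_kx_k\le\|F_k\|q_k$, the last fraction in (19) is bounded by a deterministic constant. By (18) and $\|G_{n+1}-H_n^{-1}\|\le C/N$, the left side of (19) equals $q_{n+1}-\delta+\mathcal O(N^{-1/2})$. Hence $e_k=\|q_k-\delta\|_{L^p}$ satisfies
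$$e_{n+1}\le\frac C{\sqrt N}+\frac CN\sum_{k\le n}e_k\qquad(0\le n<N).$$
Induction gives $e_{n+1}\le CN^{-1/2}(1+C/N)^n$. Therefore
$$q_k=\delta+\mathcal O(N^{-1/2}).\tag{20}$$
As $q_N^\circ=q_N$, and any sample can be placed last, (15) follows.

*3) The traces.* Take $\Theta=R^j/M$. Once $\|B_k\|_{\rm tr}=\mathcal O(1)$ is known, (F2) gives $x_k^HB_kx_k=\mathcal O(1)$, and (19)–(20) give (16). This bound is immediate for $j=0,1$.

For $j=-1$, write $G_k^{-1}=\rho I+R^{1/2}V_kR^{1/2}$, where $V_k=N^{-1}\big(\sum_{i<k}t_ix_ix_i^H+\sum_{i>k}a_iI\big)$. Then $\rho R^{-1/2}G_kR^{1/2}=I-V_kF_k$. Lemma 4 with identity covariance now gives
$$\|B_k\|_{\rm tr}=\frac{\|I-V_kF_k\|_F^2}{M\rho^2}\le C\big(1+\langle V_k^2\rangle\big)=\mathcal O(1).$$

*4) The determinant.* Comparing both matrices with $G_k^{-1}$ and using (18) and (20), we obtain
$$\begin{aligned}\log\det H_k-\log\det H_{k-1}&=\log(1+t_kq_k)-\log\det(I+a_kF_k/N)\\&=\log(1+t_k\delta)-a_k\delta+\mathcal O(N^{-1/2}).\end{aligned}$$
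Summing and dividing by $M$ gives (17). ∎

As usual, the square of the resolvent is obtained by differentiation.

**Lemma 6:** Under (A1)–(A3), $\langle Q^2\rangle=\langle P^2\rangle+v+\mathcal O(N^{-1/4})$.

*Proof:* We have $\tilde\gamma\le\tilde\delta\max_ka_k$, and $\tilde\delta RP\preceq I$ gives $\tilde\delta\gamma\le\delta$. Hence
$$1-\gamma\tilde\gamma\ge1-\delta\max_ka_k=(1+\delta\|T\|)^{-1},\qquad \delta\le c\|R\|\|P\|.$$
The derivative of $x-c\langle R(g(x)R+\rho I)^{-1}\rangle$ at $x=\delta$ is $1-\gamma\tilde\gamma$. We may therefore differentiate (4) implicitly in $\rho$:
$$\delta'=-\frac{c\langle RP^2\rangle}{1-\gamma\tilde\gamma},\qquad a_k'=-a_k^2\delta',\qquad P'=-(I-\tilde\gamma\delta'R)P^2.\tag{21}$$
These derivatives are bounded wherever $\|P\|$ is bounded. Differentiating (21) shows the same for the second derivatives.

Thus $f(\rho)=\langle P-Q\rangle$ satisfies $f'=\langle Q^2\rangle-\langle P^2\rangle-v$, and $|f''|\le C$ on $[\rho,\rho+1]$. Taylor's formula gives
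$$|f'(\rho)|\le\frac{|f(\rho+h)|+|f(\rho)|}h+Ch.$$
Take $h=N^{-1/4}$ and apply (16). ∎

## Appendix B: Proofs of Theorem 1 and Proposition 2

### A. Proof of Theorem 1

Lemma 4, with $u_k=t_k$ and $A=\rho I-R$, gives the equivalent (8). The other three differences are
$$\mathcal L_{Q,R^{-1}}-\bar{\mathcal L}_{Q,R^{-1}}=-2\langle R^{-1}(Q-P)\rangle+\big(\langle Q^2\rangle-\langle P^2\rangle-v\big),$$
$$\mathcal L_{S,R^{-1}}-\bar{\mathcal L}_{S,R^{-1}}=\langle R(Q-P)\rangle+\big(\langle\log\hat R\rangle-\eta\big),$$
$$\mathcal L_{S,R}-\bar{\mathcal L}_{S,R}=\frac1N\sum_kt_k\Big(\frac{\|x_k\|^2}M-1\Big)-\big(\langle\log\hat R\rangle-\eta\big).$$
Each is $\mathcal O(N^{-1/4})$ by Lemmas 5 and 6 and (F2). Apply (F3). ∎

### B. Proof of Proposition 2

By Sherman–Morrison, the right side of (10) equals
$$\frac1N\sum_it_iz_i^HQz_i=\frac1N\sum_i\frac{t_iq_i^\circ}{1+t_iq_i^\circ}.$$
The left side is the same sum with every $q_i^\circ$ replaced by $\hat\delta$, and it is continuous and strictly increasing in $\hat\delta$. So there is a unique solution, and it lies between $\min_iq_i^\circ$ and $\max_iq_i^\circ$. By (15) and (F3), $\hat\delta\asymp\delta$. The second claim follows from $|g'|\le\|T\|^2$. ∎

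## Appendix C: Proof of Theorem 3

### A. Inverse Moments of the Sample Covariance Matrix

**Lemma 7:** Under (A1), if $\limsup c<1$, then $\liminf\lambda_{\min}(W)>0$ almost surely.

*Proof:* Fix $\varphi>0$ with $\varphi/(1+\varphi)>\limsup c$. Let $A_k=\sum_{i\le k}x_ix_i^H$ and $\Phi_k(\ell)=\operatorname{tr}(A_k-\ell I)^{-1}$, and define
$$U_k=\max\big\{\ell-\sqrt N\,\Phi_k(\ell):\ \ell<\lambda_{\min}(A_k),\ \Phi_k(\ell)\le\varphi\big\}.$$
The feasible set is a closed left half-line. The objective is strictly concave and tends to $-\infty$ on the left. It therefore has a unique maximizer $\ell$, where its derivative is nonnegative. For $G=(A_k-\ell I)^{-1}$, this means
$$\operatorname{tr}G\le\varphi,\qquad \|G\|_F\le N^{-1/4}.$$
With $x=x_{k+1}$, put
$$q=x^HGx,\qquad w_k=\frac{x^HG^2x}{\operatorname{tr}G^2},\qquad \Delta=\frac{w_k}{1+q+w_k\|G\|}.$$
We have $\Delta\|G\|<1$ and $0\prec(A_{k+1}-\ell I)^{-1}\preceq G$, so $\ell+\Delta<\lambda_{\min}(A_{k+1})$. Comparing eigenvalues and then using Sherman–Morrison gives
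$$\Phi_{k+1}(\ell+\Delta)-\Phi_{k+1}(\ell)\le\frac{\Delta\operatorname{tr}G^2}{1-\Delta\|G\|}=\frac{x^HG^2x}{1+q}=\Phi_k(\ell)-\Phi_{k+1}(\ell).$$
Thus $\Phi_{k+1}(\ell+\Delta)\le\Phi_k(\ell)$, and $\ell+\Delta$ is feasible at step $k+1$. Consequently,
$$U_{k+1}-U_k\ge\Delta\ge\frac{w_k}{1+\varphi}-w_k\big(|q-\operatorname{tr}G|+w_k\|G\|\big).$$
By (F2), the variables $w_k-1$ are martingale differences of size $\mathcal O(1)$, and the subtracted term is $\mathcal O(N^{-1/4})$. The feasible point $-M/\varphi$ gives $U_0\ge-M/\varphi-\sqrt N\varphi$. Summing and using (F1),
$$\lambda_{\min}(W)\ge\frac{U_N}N\ge\frac1{1+\varphi}-\frac c\varphi+\mathcal O(N^{-1/4}).$$
Apply (F3). ∎

**Lemma 8:** Assume (A1)–(A2), that $\limsup c<1$, and that $\|R^{-1}\|$ and $\|T^{-1}\|$ are bounded. Then (16), (17) and Lemma 6 hold as almost sure equivalences for every bounded sequence $\rho\ge0$. Hence so does Theorem 1. Moreover,
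$$\langle R^{-1}\rangle\asymp(1-c)\langle S^{-1}\rangle,\qquad \langle R^{-2}\rangle\asymp(1-c)^2\langle S^{-2}\rangle-c(1-c)\langle S^{-1}\rangle^2.\tag{22}$$

*Proof:* Now $xg(x)$ increases to $1$, so (5) also has a unique solution at $\rho=0$. Let $t_*=\min_kt_k$. Averaging $a_k=t_k(1-\delta a_k)$ and using (5) gives
$$\tilde\delta\ge t_*(1-\delta\tilde\delta)\ge t_*(1-c).$$
So $\|P\|$ is bounded uniformly in $\rho\ge0$. Since $\hat R\succeq t_*\lambda_{\min}(W)R$, Lemma 7 gives the same for $\|Q\|$, almost surely for large $M$.

By (21) and $Q'=-Q^2$, both sides of each equivalence are then uniformly Lipschitz in $\rho\ge0$. Apply the equivalence at $\rho+1/m$, let $M\to\infty$, and then let $m\to\infty$.

For $T=I$ and $\rho=0$, we have $Q=S^{-1}$, $\tilde\delta=1-c$, $P=R^{-1}/(1-c)$, $\tilde\gamma=(1-c)^2$ and $\gamma\tilde\gamma=c$. Therefore
$$\langle S^{-1}\rangle\asymp\frac{\langle R^{-1}\rangle}{1-c},\qquad \langle S^{-2}\rangle\asymp\frac{\langle R^{-2}\rangle}{(1-c)^2}+\frac{c\langle R^{-1}\rangle^2}{(1-c)^3},$$
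which rearranges to (22). ∎

### B. The Sample Log-Determinant

When $\limsup c=1$, we quote the following case of [17, Th. 2.1].

> For every complex random variable with finite nonzero variance, there are constants $b,C$ such that an $N\times N$ matrix of i.i.d. copies has least singular value at most $N^{-b}$ with probability at most $CN^{-2}$.

Some input of this kind is unavoidable. For independently drawn square sign matrices, even the eventual invertibility of $S$ is equivalent to summability of the singularity probabilities, first proved in [19].

**Lemma 9:** Under (A1), if $M\le N$, then $\langle\log W\rangle\asymp K$.

*Proof:* Almost surely, for large $M$,
$$N^{-C}\le\lambda_{\min}(W)\le\operatorname{tr}W\le2M.$$
The upper bound follows from (F2) and (F3). If $\limsup c<1$, the lower bound follows from Lemma 7. Otherwise, append $N-M$ independent rows to $X$ and use the quoted bound, interlacing and Borel–Cantelli.

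Let $d_m$ be the distance from row $m$ of $X$ to the span of the earlier rows. Then
$$\det W=\prod_{m\le M}\frac{d_m^2}N,\qquad \lambda_{\min}(W)\le\frac{d_m^2}N\le\operatorname{tr}W.$$
The number $d_m^2$ is the quadratic form of row $m$ in an independent projection of rank $r_m\ge N-m+1$, with equality when $W$ is invertible. By (F2) and (F3), $d_m^2/r_m\to1$ almost surely, uniformly over $m\le N-\sqrt N$. Each of the at most $\sqrt N+1$ other indices has $|\log(d_m^2/r_m)|\le C\log N$. Hence
$$\langle\log W\rangle\asymp\frac1M\sum_{m=0}^{M-1}\log\Big(1-\frac mN\Big)\asymp\frac1c\int_0^c\log(1-u)\,du=K.$$
By monotonicity, the error in the Riemann sum is at most $CN^{-1}\log N$. ∎

### C. The Four Estimators

Part (a) is Lemma 4 with $u_k=\tau-1$ and $A=\rho I$.

Since $\langle RP\rangle=\delta/c$, Proposition 2 and (17) give
$$\hat{\mathcal L}_{S,R^{-1}}-\bar{\mathcal L}_{S,R^{-1}}\asymp\langle\log R\rangle-\langle\log S\rangle+K.\tag{23}$$
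For $M\le N$, the right side equals $K-\langle\log W\rangle$. Lemma 9 proves (b).

For (c), compare (14) with (9) term by term, using (17), (22) and Lemma 9. Finally, the identity $\rho R^{-1}P=R^{-1}-\tilde\delta P$ turns (6) into
$$\bar{\mathcal L}_{Q,R^{-1}}=\big(\langle P^2\rangle+v\big)+\frac2\rho\big(\tilde\delta\langle P\rangle-\langle R^{-1}\rangle\big)+\langle R^{-2}\rangle.$$
This is equivalent to (11), term by term, by Lemma 6, Proposition 2, (16) and (22). ∎
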